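# Sharp Limits for Faulty Models in a Multi-Objective Trust-Region Filter Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how often the surrogates in the trust-region filter method of Berkemeier and Peitz may fail to be fully linear. Let $F(t)$ count the faulty models among the first $t$. We keep the method's other assumptions, and require bounded model derivatives, an active criticality routine and a restoration that does not shrink the radius. For a switching exponent $\psi\ge1$, subsequential convergence to a quasi-stationary point then holds whenever $\liminf F(t)/\log t=0$. This cannot be improved. With standard rules for radius and step length, and for every $c>0$, at most $c\log t$ faults can make the iterates converge to a non-critical point of a fixed convex problem in three variables. For $\psi<1$ the threshold has order $\log\log t$. Without constraints, the same method withstands a fixed fraction of faults. Finally, independent faults of any positive probability cause failure with high probability, for suitable starting points and small initial radii.

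## 1 Introduction

Derivative-free methods for expensive multi-objective problems spend much of their effort on keeping surrogate models accurate. We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)=[f_1(x),\dots,f_K(x)]^{\mathsf T}\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\le0. \tag{MOP}$$

Berkemeier and Peitz [2] solve it by combining the filter method of Fletcher et al. [9] with fully linear models [4]. They prove that a subsequence of iterates approaches a quasi-stationary point. Their proof needs fully linear models in every iteration, and in their outlook they propose to relax this requirement in order to save evaluations.

For other trust-region methods, a far-reaching relaxation is known. Without constraints, it suffices that each model is fully linear with conditional probability at least $1/2$, and the algorithm need not know which models are [1]. Scheinberg and Xie [13] allow even smaller probabilities. Fang et al. [7] treat equality constraints by a merit function, with a fixed failure probability. The filter analyses for inexact models that we know [5, 6, 8, 15] all enforce model accuracy deterministically.

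We show that the filter method behaves very differently. Call a model that misses the fully linear gradient bound a *fault*, and let $F(t)$ count the faults among the first $t$ models. The table summarizes our results, where $\psi$ is the exponent in the switching condition (4).

| Setting | Convergence is guaranteed if | Failure can occur with |
|---|---|---|
| $\psi\ge1$ | $\liminf \frac{F(t)}{\log t}=0$ | $F(t)\le c\log t$, for any $c>0$ |
| $\psi<1$ | $\liminf \frac{F(t)}{\log\log t}<\frac1{\log(1/\psi)}$ | $F(t)\le\frac{3+o(1)}{\log(1/\psi)}\log\log t$ |
| criticality routine switched off | | $F(t)\to\infty$ arbitrarily slowly |

The middle column (Theorem 1) holds under Assumptions 1–4 below. Beyond [2], these require bounded derivatives also for faulty models, and a restoration that does not shrink the radius. The right column (Theorem 2) uses Euclidean norms, steps to the trust-region boundary, and a fixed factor $\gamma_2>1$ for enlarging the radius. The same algorithm tolerates a fixed fraction of faults if there are no constraints (Proposition 1). The filter thus reduces the tolerance exponentially.

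The cause is the memory of the filter. Two faults can create an entry with a tiny constraint violation $r^2$. A third can lift the iterate above this entry by an amount $R\gg r$. Along a curved constraint, only steps of length about $r$ are then acceptable, and it takes about $R/r$ of them to get back down.

Theorem 3 shows that random faults are fatal as well, so the theory of [1] does not transfer for any success probability below one. On the positive side, Corollary 1 gives a safe way to use uncertified models, along the lines proposed in [2].

Sections 2 and 3 describe the models and the algorithm. Section 4 proves the positive results, and Section 5 contains the examples.

### 1.1 Optimality Conditions

A feasible point is a *KKT-point* if there are $\lambda\ge0$ with $\sum_\ell\lambda_\ell=1$, $y\ge0$ and $z$ such that

$$\sum_\ell\lambda_\ell\nabla f_\ell+\sum_i y_i\nabla g_i+\sum_i z_i\nabla h_i=0,\qquad y^{\mathsf T}g=0.$$

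The Mangasarian–Fromovitz constraint qualification (MFCQ) holds if the $\nabla h_i$ are linearly independent and some direction orthogonal to them is a strict descent direction for all active $g_i$. We write

$$\Phi(x)=\max_\ell f_\ell(x),\qquad \theta(x)=\max\{0,\ \max_i|h_i(x)|,\ \max_i g_i(x)\}.$$

All norms are Euclidean.

## 2 Trust-Region Concepts and Unreliable Surrogates

### 2.1 Accurate and Faulty Models

The algorithm obtains models $\hat f,\hat g,\hat h$ by a *request* at a point $x$ with a radius $\delta\le\Delta_{\max}$. We number the requests consecutively by $t=1,2,\dots$

**Assumption 1.** The functions $f,g,h$ are twice continuously differentiable, and the iterates stay in a compact set.

**Assumption 2.** All models interpolate at $x$ and are twice continuously differentiable. Their first and second derivatives on $B(x;\Delta_{\max})$ are bounded, uniformly over all requests.

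**Definition 1.** Fix a constant $\mathtt e>0$. A request at $(x,\delta)$ is *accurate* if every model gradient at $x$ differs from the true gradient by at most $\mathtt e\delta$. Otherwise it is a *fault*. The number of faults among the first $t$ requests is $F(t)$.

Fully linear models are accurate, so [2] treats the case $F\equiv0$. Function values are always exact.

### 2.2 Composite Steps

Let $\hat H,\hat G$ be the model Jacobians at $x$, and put

$$\mathcal L=\{s:\ h(x)+\hat Hs=0,\ g(x)+\hat Gs\le0\}.$$

The *normal step* $\mathbf n$ is the shortest element of $\mathcal L$. It is *compatible* for $\delta$ if

$$\|\mathbf n\|\le c_\Delta\,\delta\min\{1,c_\mu\delta^\mu\}. \tag{1}$$

The direction $d$ and the criticality $\chi=\min\{1,\omega\}$ come from

$$-\omega=\min_d\Big\{\max_\ell\langle\nabla\hat f_\ell(x+\mathbf n),d\rangle:\ \mathbf n+d\in\mathcal L,\ \|d\|\le1\Big\}. \tag{2}$$

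A step for the radius $\Delta$ has the form $s=\mathbf n+\sigma d\in\mathcal L$ with $\sigma\ge0$ and $\|s\|\le\Delta$. With $\hat\Phi=\max_\ell\hat f_\ell$, we impose the conditions of [2] on accurate and faulty models alike.

**Assumption 3.** There are positive constants $\delta_{\mathrm n},c_{\mathrm{ubn}},c_{\mathrm{sd}},W$ with the following properties. If $\theta(x)\le\delta_{\mathrm n}$, then $\mathbf n$ exists and $\|\mathbf n\|\le c_{\mathrm{ubn}}\theta(x)$. Every step satisfies

$$\hat\Phi(x+\mathbf n)-\hat\Phi(x+s)\ge c_{\mathrm{sd}}\,\chi\min\{\chi/W,\Delta\}. \tag{3}$$

### 2.3 Filter Mechanism

Write $\theta_k=\theta(x_k)$ and $\Phi_k=\Phi(x_k)$. A point $x$ is *acceptable* for a pair $(\theta_j,\Phi_j)$ if

$$\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\Phi(x)\le\Phi_j-\gamma_\theta\theta_j.$$

The filter $\mathcal F$ is a set of such pairs, called *entries*, and a point is acceptable for $\mathcal F$ if it is acceptable for each entry. Deleting dominated entries as in [2] does not change the acceptable set, so we keep all of them.

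## 3 Discussion of the Algorithm

The parameters satisfy

$$0<\gamma_0\le\gamma_1<1\le\gamma_2,\quad 0<\nu_1\le\nu_0<1,\quad 0<B<M,\quad 0\le\varepsilon_\theta\le\delta_{\mathrm n},\quad \psi>\tfrac1{1+\mu},$$

with $c_\mu>0$ and $\alpha,\mu,c_\Delta,\gamma_\theta,\kappa_\theta,\varepsilon_\chi\in(0,1)$. The algorithm starts from $x_0$, a radius $\bar\Delta_0\le\Delta_{\max}$ and an empty filter. Iteration $k$ is as follows.

1. **Compatibility Test.** Request models at $(x_k,\bar\Delta_k)$. If there is no compatible normal step, set $\Delta_k=\bar\Delta_k$ and add $x_k$ to the filter. A *restoration* then returns an acceptable $x_{k+1}$ and a radius $\bar\Delta_{k+1}\le\Delta_{\max}$, which ends the iteration.

2. **Criticality Routine.** Set $\delta=\bar\Delta_k$. If $\theta_k<\varepsilon_\theta$ and $\chi<\varepsilon_\chi$, repeat the following while $\delta>M\chi$.
   - Request models at $(x_k,\alpha\delta)$.
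   - If they have no normal step compatible for $\alpha\delta$, discard them and break.
   - Otherwise adopt them, update $\mathbf n,d,\chi$, and replace $\delta$ by $\alpha\delta$.

   In all cases, set $\Delta_k=\min\{\max\{\delta,B\chi\},\bar\Delta_k\}$.

3. **Acceptance Test.** Compute a step $s_k$ for $\Delta_k$. Put $\mathrm{pred}_k=\hat\Phi(x_k)-\hat\Phi(x_k+s_k)$, $\mathrm{ared}_k=\Phi_k-\Phi(x_k+s_k)$ and $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$. Reject the step if $x_k+s_k$ is not acceptable for $\mathcal F\cup\{(\theta_k,\Phi_k)\}$. Also reject it if $\rho_k<\nu_1$ and
$$\mathrm{pred}_k\ge\kappa_\theta\theta_k^\psi. \tag{4}$$

4. **Updates.** If the step is rejected, set $x_{k+1}=x_k$. Otherwise set $x_{k+1}=x_k+s_k$, and add $x_k$ to the filter if (4) fails (a *$\theta$-iteration*). If the step is accepted and $\rho_k\ge\nu_0$, choose $\bar\Delta_{k+1}\in[\Delta_k,\min\{\gamma_2\Delta_k,\Delta_{\max}\}]$. In all other cases choose $\bar\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$.

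This is the algorithm of [2], where we read the upper end of the enlargement interval as a minimum. By induction, every iterate is acceptable for all entries added in earlier iterations.

**Assumption 4.** The restoration always succeeds and returns $\bar\Delta_{k+1}\ge\bar\Delta_k$.

Nothing is assumed about the length of a restoration step or its effect on $\Phi$.

## 4 Convergence with Few Faults

### 4.1 Comparison with Related Algorithms

Lemmata 2 and 3 adapt estimates from [2, 9]. Gonzaga, Karas and Vanti [10] already related the admissible step length to the square root of a constraint violation stored in the filter. Wächter and Biegler [14] observed that old entries can obstruct good steps. Our contribution is to quantify how fast faults can make such entries small, and to show that this rate is attained.

For probabilistic direct search, non-convergence occurs when the success probability lies below a threshold set by the step-size parameters [11]. In Section 5, every success probability below one is too small.

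### 4.2 Final Definitions and Requirements

**Definition 2.** A run *succeeds* if there is a sequence of accurate requests along which $\theta(x)\to0$, $\delta\to0$ and $\chi\to0$. Otherwise it *stalls*.

Success is the quasi-stationarity of [2, Theorem 3], restricted to models that carry information. It has the usual consequence.

**Lemma 1** (cf. [2, Theorem 4]). *Suppose Assumptions 1–3 hold and the run succeeds. Then the points of some sequence of requests converge to a feasible point $\bar x$, which is a KKT-point if the MFCQ holds there.*

*Proof.* Pass to a subsequence in Definition 2 with $x\to\bar x$. Then $\mathbf n\to0$, and the model gradients at $x$ and $x+\mathbf n$ converge to the true gradients at $\bar x$. Let $H,G$ be the true Jacobians at $\bar x$.

Suppose that the MFCQ holds but $\bar x$ is not a KKT-point. Motzkin's theorem and a rescaling give $d$ with $\|d\|\le1$, $Hd=0$, $g(\bar x)+Gd<0$ and $\max_\ell\langle\nabla f_\ell(\bar x),d\rangle<0$. Since $H$ has full row rank, the projections of $d$ onto $\ker\hat H$ converge to $d$. They are eventually feasible for (2), so $\chi$ stays away from zero. This is a contradiction. ∎

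Some faults do no harm. Call an iteration *very successful* if it makes a single request and accepts its step with (4) and $\rho_k\ge\nu_0$. A fault is *counted* if its iteration is not very successful. Let $F^\circ(t)\le F(t)$ be the number of counted faults among the first $t$ requests.

For the rest of this section, Assumptions 1–4 hold and $\varepsilon_\theta>0$. We put $\psi'=\min\{1,\psi\}$ and $\psi''=\max\{1,\psi\}$. The letters $c,C$ denote positive constants that may depend on the run, but not on $k$ or $t$.

### 4.3 Convergence Analysis

The first estimates hold regardless of the model quality.

**Lemma 2.**

- (a) *If a request at $(x,\delta)$ has a compatible normal step, then $\theta(x)\le C\|\mathbf n\|\le C\delta^{1+\mu}$. If it has none, then $\theta(x)\ge c\,\delta^{1+\mu}$.*
- (b) *If $x_k$ is added to the filter, then $\theta_k\ge c\,\Delta_k^{2/\psi'}$.*
- (c) *If $s_k$ is accepted and (4) holds, then $\mathrm{ared}_k\ge c\,\Delta_k^{2\psi''}$.*

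*Proof.* The first part of (a) follows from $\mathbf n\in\mathcal L$, the bounded Jacobians and (1). For the second part, either $\theta(x)>\delta_{\mathrm n}$, or $c_{\mathrm{ubn}}\theta(x)$ exceeds the right-hand side of (1). Since $\delta\le\Delta_{\max}$, both cases give the claim.

Next we show that, whenever a step is computed,

$$\Delta_k^2\le C\big(\max\{\mathrm{pred}_k,0\}+\theta_k\big). \tag{5}$$

This is trivial if $\theta_k\ge\varepsilon_\theta$. Otherwise $\|\mathbf n\|\le C\theta_k$, and (3) gives

$$\mathrm{pred}_k\ge c_{\mathrm{sd}}\chi\min\{\chi/W,\Delta_k\}-C\theta_k.$$

If $\chi\ge\min\{\varepsilon_\chi,\Delta_k/M\}$, then $\chi\ge c\Delta_k$ and (5) follows. If not, then $\chi<\varepsilon_\chi$ and $\Delta_k>M\chi>B\chi$. Hence $\Delta_k=\delta>M\chi$, and the loop in step 2 ended with a break. Now (a) gives $\theta_k\ge c(\alpha\Delta_k)^{1+\mu}\ge c\Delta_k^2$, which proves (5).

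In a $\theta$-iteration, (5) yields $\Delta_k^2\le C(\theta_k^\psi+\theta_k)\le C\theta_k^{\psi'}$. For restorations, (b) follows from (a).

Under (4), inequality (5) yields $\Delta_k^2\le C(\mathrm{pred}_k+\mathrm{pred}_k^{1/\psi})\le C\,\mathrm{pred}_k^{1/\psi''}$. Together with $\rho_k\ge\nu_1$, this proves (c). ∎

In a stalling run, accurate models with a small radius produce good steps.

**Lemma 3.** *If the run stalls, there are $\delta_1,C_1>0$ with the following properties.*

- (a) *An iteration with $p$ faults makes at most $C+p$ requests, and $\Delta_k\ge\alpha^p\min\{\bar\Delta_k,\alpha\delta_1\}$. If $\bar\Delta_k\le\delta_1$, it makes at most $1+p$ requests. The bounds on the number of requests also hold for every initial part of an iteration.*
- (b) *If an iteration without faults computes a step and $\Delta_k\le\delta_1$, then (4) holds, and*
$$\rho_k\ge\nu_0,\qquad \mathrm{ared}_k\ge\gamma_\theta\theta_k,\qquad\theta(x_k+s_k)\le C_1\Delta_k^2.$$

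*Proof.* There is $\varepsilon\in(0,\varepsilon_\theta)$ such that every accurate request with $\theta(x)<\varepsilon$ and $\delta<\varepsilon$ has $\chi\ge\varepsilon$. By Lemma 2(a), we can choose $\delta_1\le M\varepsilon$ so small that

$$\chi\ge\varepsilon\ge\delta/M \tag{6}$$

for every accurate request with $\delta\le\delta_1$ and a compatible normal step.

(a) At most $C$ passes through the loop in step 2 begin with $\delta>\delta_1$. By (6), every other pass is triggered by a fault, and different passes are triggered by different requests.

(b) The models in use were requested for a radius $\delta\le\Delta_k$. Hence (6) applies, and $\theta_k$ and $\|\mathbf n\|$ are at most $C\Delta_k^{1+\mu}$. For small $\delta_1$, inequality (3) gives

$$\mathrm{pred}_k\ge c_{\mathrm{sd}}\varepsilon\Delta_k-C\Delta_k^{1+\mu}\ge\tfrac12c_{\mathrm{sd}}\varepsilon\Delta_k.$$

Accuracy and Taylor's theorem give $|\mathrm{ared}_k-\mathrm{pred}_k|\le C\Delta_k^2$ and $\theta(x_k+s_k)\le C_1\Delta_k^2$. Since $\psi(1+\mu)>1$, all claims hold after a further reduction of $\delta_1$. ∎

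Put $C_2=C_1/((1-\gamma_\theta)\gamma_0^2)$. We say that the run has *scale $m$* at iteration $k$ if $\bar\Delta_k\ge m$ and all entries present at its beginning satisfy $\theta_j\ge C_2m^2$. Only counted faults can lower the scale.

**Lemma 4.** *If the run stalls, there are $m_0,c_2\in(0,1)$ with the following properties. The run has scale $m_0$ at iteration $0$. Suppose it has scale $m\le m_0$ at a finite iteration $k$ with $p$ counted faults. Then $\Delta_k\ge m'$ and the run has scale $m'$ at iteration $k+1$, where*

$$m'=m\ \text{ if }p=0,\qquad m'=c_2(\alpha^pm)^{1/\psi'}\ \text{ if }p\ge1.$$

*Proof.* Choose $m_0<\min\{1,\bar\Delta_0,\alpha\gamma_0\delta_1\}$ so small that the constants $c$ of Lemma 2(a) and (b), respectively, satisfy

$$c\,m^{1+\mu}\ge C_2m^2\quad\text{and}\quad c\,\delta_1^{2/\psi'}\ge C_2m^2\qquad\text{for all }m\le m_0. \tag{7}$$

Let $p\ge1$. Then all faults of the iteration are counted, so $\Delta_k\ge\alpha^pm$ by Lemma 3(a). Moreover $\bar\Delta_{k+1}\ge\gamma_0\Delta_k$, and Lemma 2(b) bounds a new entry from below. The claim follows for small $c_2$.

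Let $p=0$. A very successful iteration adds no entry and does not reduce the radius. A restoration does not reduce the radius either, and its entry satisfies $\theta_k\ge C_2m^2$ by (7). In the remaining case there is no fault at all, and $\Delta_k\ge m$.

- If $\Delta_k\le m/\gamma_0$, Lemma 3(b) gives $\theta(x_k+s_k)\le(1-\gamma_\theta)C_2m^2$. The step is accepted with (4) and $\rho_k\ge\nu_0$. No entry is added, and $\bar\Delta_{k+1}\ge m$.
- If $\Delta_k>m/\gamma_0$, then $\bar\Delta_{k+1}>m$. By Lemma 3(b), an entry can only be added if $\Delta_k>\delta_1$. In that case $\theta_k\ge C_2m^2$ by (7). ∎

**Theorem 1** (Convergence with Few Faults). *Suppose Assumptions 1–4 hold and $\varepsilon_\theta>0$. The run succeeds if*

$$\psi\ge1\ \text{ and }\ \liminf_{t\to\infty}\frac{F^\circ(t)}{\log t}=0,\qquad\text{or}\qquad\psi<1\ \text{ and }\ \liminf_{t\to\infty}\frac{F^\circ(t)}{\log\log t}<\frac1{\log(1/\psi)}.$$

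*Proof.* Suppose the run stalls. Let request $t$ belong to iteration $k$, and let $m$ be the scale that Lemma 4 assigns to this iteration. We first bound $t$ in terms of $m$.

Of two entries, the later one is acceptable for the earlier one. They therefore differ by at least $\gamma_\theta C_2m^2$ in some coordinate. All entries lie in a bounded subset of $\mathbb R^2$, so at most $Cm^{-4}$ are added before iteration $k$.

Between two additions, $\Phi$ does not increase, and every accepted step lowers it by at least $cm^{2\psi''}$. There are at most $C(1+\log(1/m))$ consecutive rejections. Hence $k\le Cm^{-5-2\psi''}$, and Lemma 3(a) gives

$$t\le Cm^{-5-2\psi''}+F^\circ(t). \tag{8}$$

By Lemma 4, an iteration with $p\ge1$ counted faults changes $y=\log(1/m)$ to at most $(y+C_3p)/\psi'$, for some constant $C_3$. If $\psi\ge1$, it follows that $y\le C(1+F^\circ(t))$. By (8),

$$\log t\le C(1+F^\circ(t)).$$

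If $\psi<1$, put $C_4=C_3/(1-\psi)$. Bernoulli's inequality gives $(y+C_3p)/\psi+C_4\le\psi^{-p}(y+C_4)$. Thus $y\le C\psi^{-F^\circ(t)}$, and by (8),

$$\log t\le C\psi^{-F^\circ(t)}.$$

Either bound contradicts the respective hypothesis. ∎

This justifies a simple form of the model-improvement steps proposed in [2].

**Corollary 1.** *Suppose Assumptions 1–4 hold and $\varepsilon_\theta>0$. Let each iteration first be tried with uncertified models. Keep the attempt if it is very successful, and otherwise discard it and perform the iteration with fully linear models. Then the run succeeds.*

*Proof.* The iterations that are kept form a run with $F^\circ\equiv0$. ∎

For comparison, we apply the radius argument of [1] to the case in which the filter stays empty.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $\varepsilon_\theta>0$, and there are no constraints. Let $\gamma_2>1$, and let accepted steps with $\rho_k\ge\nu_0$ be followed by $\bar\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$. If the run stalls, then*

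$$\liminf_{t\to\infty}\frac{F(t)}t\ge\Big(2+\frac{\log(1/(\alpha\gamma_0))}{\log\gamma_2}\Big)^{-1}.$$

*Proof.* If some iteration is infinite, Lemma 3(a) gives $F(t)/t\to1$. Otherwise, note that $\theta\equiv0$, so no entry is ever added. By Lemma 2(c), the radii of accepted steps are summable to the power $2\psi''$, and hence $\bar\Delta_k\to0$.

For large $k$, Lemma 3 shows that an iteration without faults makes one request and multiplies $\bar\Delta_k$ by $\gamma_2$. An iteration with $p\ge1$ faults makes at most $2p$ requests and multiplies $\bar\Delta_k$ by at least $(\alpha\gamma_0)^p$. Since the radius is bounded, the claim follows. ∎

## 5 Convergence to Non-Critical Points

Faults would trivially be harmful if the radius never grew again. We therefore fix rules under which Proposition 1 applies. All other parameters remain arbitrary, and so do the shrinking factors in $[\gamma_0,\gamma_1]$.

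**Assumption 5.** We have $\gamma_2>1$, and accepted steps with $\rho_k\ge\nu_0$ are followed by $\bar\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$. The step length $\sigma$ is the largest admissible one.

Our models are linear, so this step length gives the largest model decrease along $d$.

### 5.1 A Convex Test Problem

With $x=(u,v,w)$, consider

$$\min_{x\in\mathbb R^3}\begin{bmatrix}w+v\\ w-v\end{bmatrix}\quad\text{s.t.}\quad g(x)=u^2-w\le0. \tag{Ex}$$

The MFCQ holds at all feasible points, and the KKT-points form the line $u=w=0$. We start from

$$x_0=(2\beta,1,4\beta^2),\qquad 0<\beta\le\beta_0:=\tfrac1{48}\min\{\gamma_2-1,\gamma_2^{-2}\}.$$

The constraint model is always the exact linearization. A pair $(x,\Delta)$ is called *regular* if

$$\|x-x_0\|\le\beta,\qquad 0\le g(x)\le\Delta^2/\gamma_0^2,\qquad\Delta\le\Delta_*,$$

where $\Delta_*$ is chosen in Lemma 5. At regular pairs we have $u\in[\beta,3\beta]$, $\theta=g$ and $\Phi=w+v$.

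With $N=\sqrt{1+4u^2}\le1.01$, we use the orthonormal frame

$$e_N=\tfrac1N(2u,0,-1),\qquad e_T=-\tfrac1N(1,0,2u),\qquad e_V=(0,1,0).$$

Then $\mathbf n=-(\theta/N)e_N$, and the linear constraint in (2) reads $\langle e_N,d\rangle\le0$. For a unit vector $d\perp e_N$, the step is $s=\mathbf n+\sigma d$ with $\sigma=\sqrt{\Delta^2-\|\mathbf n\|^2}$. Its components satisfy

$$s_w=\theta+2us_u,\qquad g(x+s)=s_u^2. \tag{9}$$

We use three kinds of objective models.

- **Exact:** $\hat f=f$.
- **Down$(a)$**, for $0\le a\le\Delta/4$: for both objectives,
$$\hat f_\ell(x+y)=f_\ell(x)-\langle\Lambda e_N+\eta\hat d,\ y\rangle,\qquad \hat d=d_1e_T-\sqrt{1-d_1^2}\,e_V,\qquad d_1=\frac N\sigma\Big(a-\frac{2u\theta}{N^2}\Big).$$
- **Up:** the same with $a=0$ and the opposite sign in front of $e_V$.

Here $\Lambda>8\gamma_2^2/M$ is a constant and $\eta=\Delta/M$. Only if $\varepsilon_\theta=0$ do we also allow $0<\eta<\Delta/M$. The value $d_1$ is chosen so that the step along $\hat d$ has $s_u=-a$. These models satisfy Assumption 2, and only Down and Up can be faults. The following condition will force a $\theta$-iteration:

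$$\eta\Delta<\tfrac12\Lambda\theta+\kappa_\theta\theta^\psi. \tag{10}$$

**Lemma 5.** *There is $\Delta_*>0$, depending only on $\beta$ and the algorithmic parameters, such that the following holds in an iteration that begins at a regular pair $(x,\Delta)$. It makes one request, is not a restoration, and satisfies Assumption 3.*

- (a) *An Exact step lowers $\Phi$ by an amount in $[\beta\Delta,6\beta\Delta]$, and $\Delta^2/4\le\theta(x+s)\le\Delta^2$. It is accepted if and only if $x+s$ is acceptable for $\mathcal F$. In that case no entry is added, and the next radius is $\gamma_2\Delta$.*
- (b) *A Down$(a)$ step lowers $\Phi$ by an amount in $[\Delta/2,2\Delta]$, and $\theta(x+s)=a^2$. It is accepted if and only if $x+s$ is acceptable for $\mathcal F$. If it is accepted and (10) holds, $x$ is added to the filter.*
- (c) *An Up step raises $\Phi$ by an amount in $[\Delta/2,2\Delta]$, and $\theta(x+s)=0$. It is rejected if $\theta(x)=0$. It is accepted if it directly follows an accepted Exact step. Whenever it is accepted, $x$ is added to the filter.*
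- (d) *The next pair $(x^+,\Delta^+)$ satisfies $0\le g(x^+)\le(\Delta^+)^2/\gamma_0^2$.*

*In (a) and (b), the decrease of $\Phi$ is at least $\gamma_\theta\theta(x)$.*

*Proof.* We have $\|\mathbf n\|\le\theta=O(\Delta^2)$. For small $\Delta_*$, the normal step is therefore compatible, $\sigma/\Delta$ is close to $1$, and $v$ stays positive. The tangential model decrease is $\sigma\omega$ in all three cases, which gives (3).

(a) Since $(0,0,1)=-\frac1Ne_N-\frac{2u}Ne_T$, the objective of (2) satisfies $d_w+|d_v|\ge-2u/N$. Equality holds only for $d=e_T$. Thus $\chi=2u/N\ge\beta$, and $\Delta_*\le M\beta$ excludes the loop in step 2. Moreover,

$$s_u=-\frac\sigma N-\frac{2u\theta}{N^2},\qquad \mathrm{pred}=\mathrm{ared}=\frac{2u\sigma}N-\frac\theta{N^2}.$$

With (9), this gives the stated bounds for small $\Delta_*$. Since $\psi>1/2$, it also gives (4) and $\mathrm{ared}\ge\gamma_\theta\theta$. Finally, $\rho=1$.

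(b), (c) The unique solution of (2) is $\hat d$, and $\chi=\eta$. The loop in step 2 is skipped because $\Delta=M\chi$ or $\varepsilon_\theta=0$. For small $\Delta_*$ we have $|d_1|\le1/3$, so $0.9\Delta\le|s_v|\le\Delta$. By (9), $|s_w|=|\theta-2ua|\le0.1\Delta$. This gives the stated change of $\Phi$. Next,

$$\mathrm{pred}=\eta\sigma-\Lambda\theta/N\le\eta\Delta-\Lambda\theta/2,$$

so (10) implies that (4) fails.

If (4) holds, then $0<\mathrm{pred}\le\Delta^2/M$. A Down step then has $\rho\ge1$, while an Up step has $\rho<0$. An Up step leads to a feasible point, so it is accepted exactly if (4) fails. For $\theta=0$, condition (4) holds. Directly after an accepted Exact step we have $\theta\ge(\Delta/(2\gamma_2))^2$, and (10) holds by the choice of $\Lambda$.

(d) Since $\Delta^+\ge\gamma_0\Delta$, it suffices to show $0\le g(x^+)\le\Delta^2$. For accepted steps this follows from (9). A rejected Exact or Down step lowers $\Phi$ but is not acceptable for $\mathcal F$, whereas $x$ is. Hence $\theta(x)<\theta(x+s)\le\Delta^2$. A rejected Up step violates (10), so $\theta(x)\le2\Delta^2/(M\Lambda)\le\Delta^2$. ∎

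### 5.2 Logarithmically Many Faults

**Theorem 2** (Convergence to a Non-Critical Point). *Suppose Assumption 5 holds and $0<\beta\le\beta_0$. For every initial radius there is a run on (Ex) from $x_0$ with the following properties. It satisfies Assumptions 1–4, uses only the models of Section 5.1, and never enters the restoration or the loop of step 2. Its iterates converge to a feasible point with $u\ge\beta$, so it stalls. Moreover, each of the following bounds can be achieved.*

- (a) *For any given $c>0$, we have $F(t)\le c\log t$ for all large $t$. The constant $\Lambda$ depends on $c$.*
- (b) *If $\psi<1$, we have $\limsup F(t)/\log\log t\le3/\log(1/\psi)$.*
- (c) *If $\varepsilon_\theta=0$ and $A(t)\to\infty$ is any given function, we have $F(t)\le A(t)$ for all large $t$.*

*Proof.* Put

$$b=\sqrt{1-\gamma_\theta},\qquad\lambda=\frac b{2\gamma_2},\qquad\bar\varrho=\frac{\gamma_0\lambda}2,\qquad R_j=\lambda^jR_0,$$

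where $R_0$ is small and will be fixed below.

At $x_0$, an Up request of any radius gives $s=\Delta e_V$, skips the loop of step 2, and is rejected. After some finite number $F_0$ of such requests, the radius is as small as we wish. Call it $r_0$, and require $r_0\le R_1/(32\gamma_2^4)$. We will choose $r_1,r_2,\dots$ with $0<r_{j+1}\le\bar\varrho r_j$. Then

$$r_j\le R_{j+1}/(32\gamma_2^4)\qquad\text{for all }j. \tag{11}$$

The run consists of cycles $j=0,1,\dots$ with three Down or Up requests each. We first assume that all pairs are regular, and verify this afterwards.

Call an entry $(\theta_i,\Phi_i)$ *passed* at $x$ if $\Phi(x)\le\Phi_i-\gamma_\theta\theta_i$. Cycle $j$ begins at a pair $(x,\Delta)$ with two properties, which hold for $j=0$:

- **(I)** $\gamma_0br_j\le\Delta\le2\gamma_2^2r_j$, and either $\theta(x)=0$ or $\theta(x)\ge(\Delta/(2\gamma_2))^2$.
- **(II)** Every entry has $\theta_i\ge r_j^2$. It is either passed at $x$ or *coarse*, meaning $\theta_i\ge(R_j/(2\gamma_2))^2$.

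Write $r=r_{j+1}$ and $R=R_{j+1}$.

*Phase 1: creating a small entry.* Answer with Down$(r)$, which is allowed because $r\le\bar\varrho r_j\le\Delta/4$. Since $r\le br_j$, the step is accepted. If $x$ is added to the filter, then $\theta(x)>0$, so $\theta(x)\ge r^2$ by (I). This entry is passed at the new point $x'$.

Let $\varphi=\Phi(x')$. We have $\theta(x')=r^2$, and the radius is at most $2\gamma_2^3r_j$. Now answer with Down$(0)$, which is accepted. Our choices below will ensure (10) for this request, so the entry $(r^2,\varphi)$ is added and passed. By (11), this step lowers $\Phi$ by at most $R/8$, and the new radius is below $R$.

*Phase 2: enlarging the radius.* Answer with Exact models while the radius is below $R$. The trial points satisfy $\theta<R^2=b^2(R_j/(2\gamma_2))^2$, so they are acceptable for the coarse entries. The other entries remain passed. Hence all steps are accepted.

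The phase ends with a radius $D\in[R,\gamma_2R)$. The radii used sum to at most $D/(\gamma_2-1)$, so $\Phi$ drops by at most $6\beta D/(\gamma_2-1)\le D/8$. At this point $\varphi-D/4\le\Phi\le\varphi$.

*Phase 3: jumping back.* Answer with Up. By Lemma 5(c), the step is accepted. It adds an entry with $\theta_i\ge(R/(2\gamma_2))^2\ge r^2$. Now

$$\varphi+D/4\le\Phi\le\varphi+2D,$$

and the radius lies in $[\gamma_0D,\gamma_2D]$.

*Phase 4: slow descent.* Answer with Exact models until the entry $(r^2,\varphi)$ is passed again. All entries satisfy $\theta_i\ge r^2$, so every step with radius at most $br$ is accepted. Hence the radius stays at least $\gamma_0br$.

An accepted step that does not end the phase leads to $\theta\le b^2r^2$, so its radius is at most $2r$. The first accepted step is of this kind, because it lowers $\Phi$ by at most $6\beta\gamma_2D\le D/8$. After it, all radii in this phase are at most $2\gamma_2r$.

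Every accepted step therefore lowers $\Phi$ by an amount between $\beta\gamma_0br$ and $12\beta\gamma_2r\le r/4$. The phase is finite, and it contains at least

$$D/r\ \ge\ R_{j+1}/r_{j+1} \tag{12}$$

requests.

The last step and Lemma 5(a) give (I) for $j+1$. Since $\Phi\le\varphi$, all entries that were passed at $x'$ are passed again, and so is $(r^2,\varphi)$. The remaining entries are coarse for $j+1$. This proves (II).

*Regularity and convergence.* The radii in cycle $j$ are at most $\gamma_2^2R_{j+1}$. The four phases move the iterate by at most $D/8$, $D/(\gamma_2-1)$, $D$ and $3D/\beta$, respectively. The last bound holds because $\Phi$ drops by at most $3D$ in Phase 4.

Choose $R_0\le\Delta_*/\gamma_2^2$ so small that these lengths, summed over all cycles, are at most $\beta$. The bounds also hold for incomplete phases. By induction over the requests and Lemma 5(d), all pairs are regular. The iterates have finite total length and the radii tend to zero. So the limit exists, is feasible, and has $u\ge\beta$. The run stalls by Lemma 1.

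*Choice of $r_j$.* It remains to secure (10) in Phase 1. For $\eta=\Delta/M$, it suffices that

$$4\gamma_2^6r_j^2/M<\tfrac12\Lambda r_{j+1}^2+\kappa_\theta r_{j+1}^{2\psi}. \tag{13}$$

If request $t$ lies in cycle $j\ge1$, then (12) gives

$$t\ge R_j/r_j,\qquad F(t)\le F_0+3(j+1).$$

(a) Take $r_{j+1}=\varrho r_j$ with $\varrho\le\bar\varrho$, and $\Lambda>8\gamma_2^6/(M\varrho^2)$. Then (13) holds and $t\ge(\lambda/\varrho)^j$. Hence $\limsup F(t)/\log t\le3/\log(\lambda/\varrho)$, which is below $c$ for small $\varrho$.

(b) Take $r_{j+1}=C_5r_j^{1/\psi}$ with $\kappa_\theta C_5^{2\psi}=4\gamma_2^6/M$. Then (13) holds. The ratios $\varrho_j=r_{j+1}/r_j$ satisfy $\varrho_{j+1}=\varrho_j^{1/\psi}$, and $\varrho_0\le\bar\varrho$ if $r_0$ is small. In cycle $j$ we get $t\ge\lambda/\varrho_{j-1}$, so $\log\log t\ge j\log(1/\psi)-O(1)$.

(c) Now (10) can be met for any $r_{j+1}>0$, by taking $\eta$ small in the second request of Phase 1. Choose $r_j$ so small that $A(t)\ge F_0+3(j+1)$ for all $t\ge R_j/r_j$. ∎

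Theorems 1 and 2 together give an exact characterization.

**Corollary 2.** *Let $\psi\ge1$ and $\varepsilon_\theta>0$, suppose Assumption 5 holds, and let $A(t)\ge0$. All runs, on all problems, that satisfy Assumptions 1–4 and $F(t)\le A(t)$ for large $t$ succeed if and only if $\liminf A(t)/\log t=0$.*

### 5.3 Random Faults

The faults above are carefully timed. We now show that no timing is needed if they occur at a constant rate.

Fix $q\in(0,1)$ and $\Lambda>8\gamma_2^2/M$. At every request, toss an independent coin that shows heads with probability $q$. Return Up, with $\eta=\Delta/M$, if the coin shows heads and the pair is regular. Return Exact models otherwise. The models are then exact with conditional probability at least $1-q$, and a faulty model depends only on the current point and radius. The shrinking factors may be any function of the past.

**Theorem 3** (Failure under Random Faults). *Suppose Assumption 5 holds and $0<\beta\le\min\{\beta_0,q/28\}$. For every sufficiently small initial radius, with probability at least*

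$$1-2\exp\Big(-\frac q{112\gamma_2^2\beta}\Big),$$

*the run on (Ex) from $x_0$ converges to a feasible point with $u\ge\beta$, without entering the restoration or the loop of step 2.*

*Proof.* Number the accepted Exact steps by $i=1,2,\dots$ Let $\ell_i$ be the radius of step $i$, and let $\xi_i\in\{0,1\}$ indicate heads at the next request. While the pairs are regular, Lemma 5 has three consequences.

- If $\xi_i=1$, an Up step is accepted and raises $\Phi$ by at least $\ell_i/2$.
- Between steps $i$ and $i+1$, at most one Up step is accepted, and its radius is at most $\gamma_2\ell_i$.
- Almost surely there is a step $i+1$, since rejections shrink the radius until Exact steps are acceptable.

Let $\pi=\exp(-q/(112\gamma_2^2\beta))$, and choose an integer $m$ with $(1-q)^m\le\pi$. Let $I$ be the first index with $\xi_I=1$. For small $\bar\Delta_0$, all pairs are regular up to step $\min\{I,m\}$ and the Up step that may follow it. Hence $I\le m$ with probability at least $1-\pi$, and we condition on such a history.

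Put $\ell=\ell_I\le\gamma_2^m\bar\Delta_0$ and $L=2\gamma_2^2\ell$. The Up step after step $I$, in iteration $k_*$ say, adds an entry $(\theta_*,\varphi_*)$ with $\theta_*\le\ell^2$. It leads to a point with $\Phi\ge\varphi_*+\ell/2$.

Call the run *confined* as long as all pairs are regular and all iterates after $x_{k_*}$ have $\Phi>\varphi_*$. Such iterates satisfy $\theta\le\ell^2$. An Exact step leading to one of them has radius at most $2\ell$. So all radii are at most $L$ while the run is confined.

*An upper bound on $\Phi$.* An accepted Up step starts from a point $x_j$ that was reached by an Exact step. Its radius is thus at most $2\gamma_2\sqrt{\theta_j}$, and it raises $\Phi$ by at most $4\gamma_2\sqrt{\theta_j}$.

Let $x_k$, $k>k_*$, be an iterate of the confined run. Let $j\ge k_*$ be the last index before $k$ with $\Phi_j<\Phi_k$. Then iteration $j$ is an accepted Up step, and $\Phi_k-\Phi_j\le4\gamma_2\sqrt{\theta_j}$. Repeat the argument from $j$ until $k_*$ is reached.

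This gives a chain of entries whose values of $\Phi$ increase with time. By acceptability, their constraint violations decrease by the factor $b^2=1-\gamma_\theta$ at least. Therefore

$$\Phi_k\le\varphi_*+\frac{4\gamma_2\ell}{1-b}. \tag{14}$$

*A lower bound on $\Phi$.* Set $\ell_i=0$ for steps that begin after confinement has ended, and define

$$Z_n=\sum_{I<i\le n}\ell_i\big(7\beta-\tfrac12\xi_i\big),\qquad\zeta=\frac q{14\beta L}.$$

Each $\ell_i\in[0,L]$ is determined before $\xi_i$. Conditionally on the past,

$$\mathbb E\,e^{\zeta\ell_i(7\beta-\xi_i/2)}\le\exp\Big(7\beta\zeta\ell_i-q\big(1-e^{-\zeta\ell_i/2}\big)\Big).$$

The exponent is convex in $\ell_i$ and vanishes at $0$. At $\ell_i=L$ it equals $q/2-q(1-e^{-q/(28\beta)})$, which is negative. So $e^{\zeta Z_n}$ is a non-negative supermartingale starting at $1$, and Ville's maximal inequality [12] gives

$$\mathbb P\big(\sup_nZ_n\ge\ell/4\big)\le e^{-\zeta\ell/4}=\pi.$$

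Assume $\sup_nZ_n<\ell/4$, and suppose the run is confined when step $n+1$ begins, where $n\ge I$. At that moment,

$$\Phi\ \ge\ \varphi_*+\frac\ell2-\sum_{I<i\le n}\ell_i\big(6\beta-\tfrac12\xi_i\big)\ >\ \varphi_*+\frac\ell4+\beta\sum_{I<i\le n}\ell_i. \tag{15}$$

Step $n+1$ lowers $\Phi$ by at most $6\beta L\le\ell/4$, so $\Phi$ remains above $\varphi_*$. Moreover, (14) and (15) give

$$\sum_{I<i\le n}\ell_i\le\frac{4\gamma_2\ell}{\beta(1-b)}.$$

The total distance travelled before step $n+2$ is at most $(1+\gamma_2)\sum_{i\le n+1}\ell_i\le C\bar\Delta_0$, where $C$ depends only on $m$, $\beta$ and the parameters. For small $\bar\Delta_0$, this is at most $\beta$, and also $L\le\Delta_*$. By Lemma 5(d), the run is still confined when step $n+2$ begins.

By induction, the run stays confined forever, and $\sum_i\ell_i<\infty$. The iterates converge to a point with $u\ge\beta$. This point is feasible, because $\theta\le\ell_i^2$ after step $i$. ∎

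For example, $\beta=\min\{\beta_0,q/(1000\gamma_2^2)\}$ gives a failure probability above $0.999$. The true criticality of the limit is $2u/N\ge\beta$.

**Remark 1.** In [2], a slanted filter [3, 8] is suggested as a way to stronger results. It replaces the second acceptance inequality by $\Phi(x)+\gamma_\theta\theta(x)\le\Phi_j$. Theorems 2 and 3 also hold for this filter. For small $\Delta_*$, Exact and Down steps lower $\Phi+\gamma_\theta\theta$ as well as $\Phi$, and they lead below the previous value of $\Phi$ in both quantities. The proofs therefore apply once "passed" is defined by the slanted inequality.

## 6 Conclusion and Outlook

Under Assumptions 1–5 and with an active criticality routine, the full linearity required in [2] can be dropped for $o(\log t)$ of the first $t$ models if $\psi\ge1$. No allowance $c\log t$ is safe. For $\psi<1$ the threshold falls to order $\log\log t$, and without the criticality routine no allowance tending to infinity is safe. Models that are accurate only with a fixed probability do not suffice either. Corollary 1 shows that it is enough to certify the models in iterations that are not very successful.

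Some questions remain open.

- For $\psi<1$, our constants in front of $\log\log t$ differ by a factor of three.
- For $\psi\ge1$, Theorem 1 and Fatou's lemma give almost sure success if request $t$ is faulty with probability $o(1/t)$. Theorem 3 rules out constant probabilities. The range in between is not settled.
- Our example does not cover the $(K+1)$-dimensional filter mentioned in [2], since an Up step lowers the second objective.
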